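\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\bbR}{\mathbb R}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Id}{Id}

\title{Every Exponential Map Is a Projection:\\ Higher-Order Retractions from Isometric Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

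\begin{document}
\maketitle

\begin{abstract}
The simplest retraction on a submanifold takes a tangent step and returns to the nearest point. Its order is two. We ask which Riemannian manifolds can be isometrically embedded so that a change of step length alone raises the order to $p$. We prove that all closed manifolds can, for every $p$. In Hilbert space, one smooth embedding serves for all orders at once: the projection retraction is defined on the entire tangent bundle, and it follows geodesics exactly. The proof shows that every closed Riemannian manifold carries a nonconstant $C^\infty$ positive semidefinite kernel that depends only on geodesic distance. For a manifold of dimension $n\geq2$, order $p$ is attained in a Euclidean space of dimension $\cO(p^n)$, and this growth is optimal for generic metrics. On compact homogeneous spaces the embedding can be taken equivariant, and on Stiefel manifolds it can be taken polynomial.
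\end{abstract}

\section{Introduction}\label{sec:introduction}

We study approximations of the exponential map of a Riemannian manifold $\cM$ that are built from the nearest-point projection $\cP$ of an isometric embedding. The basic example is the projection retraction
\[
(x,v)\in\cT\cM\longmapsto\cP(x+v).
\]
Absil and Malick \cite{AM12} proved that it has order two, which is enough for Newton-type methods in Riemannian optimization (RO). The $p$-th order methods of Gutman and Lobo \cite{GL26} give a reason to want more, because their pullback derivatives become symmetrized covariant derivatives when the retraction has order $p$. Those authors identify the supply of such retractions as one of two obstacles to higher-order RO. They extend the order criterion of \cite{AM12} to all $p$, and they turn to the projected polynomials of Gawlik and Leok \cite{GL18} for examples on two matrix manifolds.

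On the unit sphere, no elaborate polynomial is needed. The point $\cP(x+v)$ already lies on the correct geodesic, and only the length of the step is wrong:
\begin{equation}\label{eq:sphere}
\Exp_x(v)=\cP\left(x+\frac{\tan\|v\|}{\|v\|}\,v\right),\qquad \|v\|<\frac\pi2.
\end{equation}
The order of a retraction is measured by the metric alone, whereas $\cP$ depends on the embedding. This suggests the following questions.
\begin{quote}
\emph{Which Riemannian manifolds can be embedded so that projecting a rescaled tangent step gives a $p$-th order retraction, or the exponential map itself? How many ambient dimensions does this take?}
\end{quote}
We show that every closed manifold has an exact analogue of \eqref{eq:sphere} in Hilbert space. We also show that order $p$ takes $\Theta(p^n)$ dimensions for a generic metric in dimension $n$. These are statements about what geometry permits. Our embeddings are not the usual ones of matrix manifolds, and we make no claim about the cost of projecting onto them.

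Earlier work points toward a much smaller class of manifolds. In RO, the general projection-type constructions have order two \cite{AM12,Zhang20,CHH26}. On the unitary group and the Grassmannian, projected Bessel polynomials of degree $m$ have order $2m$ \cite{GL18}, by arguments specific to those spaces. In submanifold geometry, Chen and Li \cite{CL04} study the order of contact between geodesics and normal sections. Contact of order four already forces the length of the second fundamental form $\mathrm{II}(u,u)$ to be the same for all unit vectors $u$. Exact agreement in a Euclidean space forces the embedding to be helical \cite{Verheyen85}, and a closed manifold with a helical embedding is a Blaschke manifold \cite{Sakamoto86}. The classical embeddings of this kind, in finite and infinite dimension, are those of harmonic manifolds \cite{Besse78,Szabo90}.

The exact problem is also a question about kernels. It leads us to look for a smooth function $\kappa$ such that $\kappa(d(x,y))$ is positive semidefinite, where $d$ is geodesic distance. The obvious candidates are unreliable: the geodesic Gaussians are positive semidefinite for all bandwidths only on flat manifolds \cite{FLH15}. The usual remedy is to define kernels through the spectrum of the Laplacian \cite{BTMD20}, which in general gives up dependence on distance alone. To our knowledge, it was not known that a nonconstant smooth positive semidefinite function of distance exists on every closed manifold.

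\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcl}
\toprule
\textbf{Manifold} & \textbf{Point that is projected} & \textbf{Order} & \textbf{Source}\\
\midrule
Any, in any embedding & Tangent step & $2$ & \cite{AM12}\\
Unitary group, Grassmannian & Bessel polynomial of degree $m$ & $2m$ & \cite{GL18}\\
Any closed, in $\bbR^N$, $N=\cO(p^n)$ & Rescaled tangent step & $p$ & Theorem \ref{thm:finite}\\
Any closed, in Hilbert space & Rescaled tangent step & Exact & Theorem \ref{thm:exact}\\
\bottomrule
\end{tabular}
\caption{Orders of retractions that use one projection. In the last two rows the isometric embedding is chosen. The dimension in the third row is optimal for generic metrics (Theorem \ref{thm:lower}).}
\end{table}

\subsection{Contributions Summary \& Paper Outline}

The paper consists of a criterion, two constructions, and a matching lower bound.
\begin{itemize}
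\item \underline{A Criterion for Higher Order} (Section \ref{sec:criterion}): We show that a rescaled projection of order $2q$ exists if and only if squared chordal distance is a function of geodesic distance up to an error $\cO(d^{2q+2})$ (Proposition \ref{prop:criterion}).

\item \underline{Constructions, Part I: Exactness in Hilbert Space} (Section \ref{sec:hilbert}): We construct a smooth positive semidefinite kernel $\kappa(d(x,y))$ on every closed manifold (Theorem \ref{thm:kernel}). In the resulting embedding, $\cP(x+v)$ is unique for every tangent vector $v$, and it lies on the geodesic in the direction of $v$ (Theorem \ref{thm:exact}).

\item \underline{Constructions, Part II: Every Order in Finite Dimension} (Section \ref{sec:finite}): We attain order $2q$ in dimension at most $(4n+9)\binom{n+2q}{n}$ (Theorem \ref{thm:finite}). We also give an equivariant construction for homogeneous spaces (Corollary \ref{cor:homogeneous}).

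\item \underline{Optimality of the Ambient Dimension} (Section \ref{sec:lower}): For an open and dense set of metrics, order $2q$ requires dimension at least $\binom{n+q-1}{n}-1$ (Theorem \ref{thm:lower}).
\end{itemize}
Section \ref{sec:notation} fixes notation, and Section \ref{sec:conclusion} lists open problems. Two auxiliary lemmas are proved in the appendix.

\section{Notation}\label{sec:notation}

Throughout, $(\cM,g)$ is a smooth, closed, connected Riemannian manifold of dimension $n\geq2$, with distance $d$. A \emph{form of degree $k$} is a smooth field of homogeneous polynomials of degree $k$ on the tangent spaces. We write $g^j$ for the form $w\mapsto\|w\|^{2j}$. The space of homogeneous polynomials of degree $k$ on $\bbR^n$ has dimension
\[
m_k:=\binom{n+k-1}{n-1},\qquad\text{and}\qquad m_0+\dots+m_k=\binom{n+k}{n}.
\]
Spaces of maps, forms, and metrics carry the $C^\infty$ topology. A kernel $K$ on $\cM$ is \emph{positive semidefinite} if every matrix $(K(x_i,x_j))_{i,j}$ is.

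\subsection{Retractions and Projections}

Following \cite{GL26}, a retraction $R$ has \emph{order $p$} if the covariant derivatives of orders $2,\dots,p$ of each curve $t\mapsto R(tv)$ vanish at $t=0$. This is equivalent to
\[
d\big(R(tv),\Exp(tv)\big)=\cO(t^{p+1})\qquad\text{for all }v\in\cT\cM.
\]
Indeed, in a chart the $i$-th covariant derivative of a curve is its $i$-th derivative plus a function of the lower ones. The vanishing conditions therefore determine the $p$-jet of the curve from $v$, and the geodesic satisfies them. Order $p$ always means order at least $p$.

Let $\Phi$ be an isometric embedding of $\cM$ in a Euclidean or Hilbert space. For $v\in\cT_x\cM$, we abbreviate $\Phi(x)+d\Phi_x(v)$ to $x+v$. We write $\cP(a)$ for the point $y\in\cM$ that minimizes $\|a-\Phi(y)\|$, when it is unique.

\begin{definition*}[Rescaled Projection]
A rescaled projection is a retraction of the form
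\[
R(v)=\cP\big(x+\tau(v)\,v\big),\qquad v\in\cT_x\cM,
\]
where $\tau$ is a smooth real function that equals $1$ on the zero-section.
\end{definition*}

\noindent The order depends only on $\tau$ near the zero-section. In finite dimension, multiplying $\tau$ by a cutoff keeps $x+\tau(v)v$ in a tubular neighborhood, so $R$ can always be defined on all of $\cT\cM$.

\subsection{The Chord Expansion}

The map $(z,w)\mapsto(x,y)=(\Exp_z(-w/2),\Exp_z(w/2))$ identifies a neighborhood of the zero-section with a neighborhood of the diagonal in $\cM\times\cM$, and there $d(x,y)=\|w\|$. We call $(z,w)$ \emph{midpoint coordinates}. For any smooth map $\Phi$ into a Euclidean or Hilbert space, the squared chord is even in $w$. Hence
\begin{equation}\label{eq:chord}
\|\Phi(x)-\Phi(y)\|^2=\sum_{j=1}^q\cD_j\Phi(z)[w]+\cO(\|w\|^{2q+2}),
\end{equation}
where $\cD_j\Phi$ is a form of degree $2j$. Each $\cD_j$ is a quadratic differential operator of order $2j-1$, and $\cD_1\Phi$ is the pullback metric. For the direct sum of two maps, $\cD_j(\Phi\oplus\Psi)=\cD_j\Phi+\cD_j\Psi$.

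\section{A Criterion for Higher Order}\label{sec:criterion}

In this section, we restate the order of a rescaled projection as a property of chords. The finite-dimensional constructions use one direction of the resulting equivalence, and the lower bound uses the other.

\begin{definition*}[$q$-Radial Embedding]
An isometric embedding $\Phi$ is $q$-radial if there are constants $c_1=1,c_2,\dots,c_q$ with $\cD_j\Phi=c_jg^j$ for $1\leq j\leq q$. Equivalently,
\begin{equation}\label{eq:radial}
\|\Phi(x)-\Phi(y)\|^2=\sum_{j=1}^qc_j\,d(x,y)^{2j}+\cO\big(d(x,y)^{2q+2}\big).
\end{equation}
\end{definition*}

\noindent Related characterizations for normal sections appear in \cite{CL04} at order four and in \cite{Verheyen85} for exact agreement.

\begin{proposition}[Chord Criterion]\label{prop:criterion}
An isometric embedding $\Phi:\cM\to\bbR^N$ admits a rescaled projection of order $2q$ if and only if it is $q$-radial. In that case, $\tau(v)$ can be taken near the zero-section to be a polynomial in $\|v\|^2$, of degree at most $q-1$, with constant coefficients.
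\end{proposition}

\begin{proof}
Let $\rho(x,y)=\frac12\|\Phi(x)-\Phi(y)\|^2$, and let $\partial_v$ denote differentiation in the first variable. Then
\[
\tfrac12\|x+v-\Phi(y)\|^2=\rho(x,y)+\partial_v\rho(x,y)+\tfrac12\|v\|^2 .
\]
For a smooth function $E$ near the diagonal and $v,w\in\cT_x\cM$, put
\[
\Gamma_E(w,v):=\nabla_w\big[(E+\partial_vE)(x,\Exp_xw)\big].
\]
We have $\Gamma_\rho(0,0)=0$ and $\partial_w\Gamma_\rho(0,0)=\Id$. Thus, for small $v$, the normal coordinate of $\cP(x+v)$ is the unique small zero of $\Gamma_\rho(\cdot,v)$, and its distance from a small $w$ is comparable to $\|\Gamma_\rho(w,v)\|$. A rescaled projection therefore has order $2q$ if and only if
\begin{equation}\label{eq:order-condition}
\Gamma_\rho(ru,tu)=\cO(r^{2q+1}),\qquad\text{where }t=r\,\tau(ru)=r+\cO(r^2),
\end{equation}
for every unit vector $u$. If $f$ is smooth and even, then $\partial_uf(d)=-f'(\|w\|)\ip{u}{w}/\|w\|$ at $(x,\Exp_xw)$. Consequently,
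\begin{equation}\label{eq:gamma-radial}
\Gamma_{f(d)}(ru,tu)=\big(f'(r)-tf''(r)\big)u .
\end{equation}

Suppose that $\Phi$ is $q$-radial. Then $\rho=f(d)+E$, where $f(r)=r^2/2+\cdots$ is an even polynomial and $E=\cO(d^{2q+2})$. The contribution of $E$ to \eqref{eq:order-condition} is $\cO(r^{2q+1})$. By \eqref{eq:gamma-radial}, it suffices to let $t$ be the Taylor polynomial of degree $2q-1$ of the odd function $f'/f''$.

Conversely, assume \eqref{eq:order-condition}. Let $2\leq j\leq q$, and suppose that $\Phi$ is $(j-1)$-radial, as it is for $j=2$. Write $\rho=f(d)+E$, where $f$ is an even polynomial and $E=e(z)[w]+\cO(d^{2j+2})$ in midpoint coordinates, with $e=\frac12\cD_j\Phi$. By \eqref{eq:gamma-radial}, the component of $\Gamma_E(ru,tu)$ orthogonal to $u$ is $\cO(r^{2q+1})$. We use this at two consecutive orders.

First, in normal coordinates at $x$, the leading Taylor term of $E(x',y)$ is $e(x)[y-x']$. Euler's identity gives
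\begin{equation}\label{eq:gamma-leading}
\Gamma_E(ru,tu)=-(2j-2)\,r^{2j-1}\,\nabla e(x)[u]+\cO(r^{2j}),
\end{equation}
where $\nabla e(x)$ is the gradient of the polynomial $e(x)$. This gradient is therefore parallel to $u$ at every unit vector $u$. Hence $e=ag^j$ for a smooth function $a$ on $\cM$.

Second, we now have $E=\frac12(a(x)+a(y))d^{2j}+\cO(d^{2j+2})$. At $y=\Exp_xw$, the main term contributes
\[
\tfrac12\big(a(x)+a(y)\big)\big(\|w\|^{2j}-2jt\|w\|^{2j-2}\ip{u}{w}\big)+\tfrac t2\,da_x(u)\,\|w\|^{2j}
\]
to $E+t\partial_uE$. At $w=ru$, only the derivative that falls on $a(y)$ has a component orthogonal to $u$. The orthogonal component of $\Gamma_E(ru,tu)$ is thus
\[
\tfrac12(1-2j)\,r^{2j}\,(\grad a(x))^\perp+\cO(r^{2j+1}).
\]
Since $2j\leq2q$, the vector $\grad a(x)$ is parallel to every $u$. As $n\geq2$, it vanishes. So $a$ is constant and $\Phi$ is $j$-radial.
\end{proof}

Some rescaling is always needed. For $j=2$ we have $e[w]=-\|\mathrm{II}(w,w)\|^2/24$, so \eqref{eq:gamma-leading} gives $\ip{\Gamma_\rho(ru,ru)}{u}=\frac13r^3\|\mathrm{II}(u,u)\|^2+\cO(r^4)$. Hence $\cP(x+v)$ itself never has order three on a closed submanifold.

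\section{Constructions, Part I: Exactness in Hilbert Space}\label{sec:hilbert}

In this section, we extend \eqref{eq:sphere} to every closed manifold. We need an embedding whose chords depend only on geodesic distance, that is, a smooth positive semidefinite kernel $\kappa(d(x,y))$.

A kernel of finite smoothness can define an elliptic pseudodifferential operator, whose principal symbol controls its sign at high frequencies. A $C^\infty$ kernel defines a smoothing operator, and this control is lost. We recover it by raising the smoothness one step at a time, each time at a much finer scale. The argument has three steps. First, we compare radial kernels with functions of the Laplacian. Second, we show that the relative error in this comparison barely changes under smoothing at a fine scale. Third, we pass to the limit and compute the projection.

\subsection{Radial Kernels and Functions of the Laplacian}

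Let $\Delta\geq0$ be the Laplace--Beltrami operator, and let $\Lambda=(1+\Delta)^{1/2}$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $S^m$ be the Fr\'echet space of smooth \emph{radial} real functions $\sigma$ on $\bbR^n$ with $|\partial^\alpha\sigma(\xi)|\leq C_\alpha\langle\xi\rangle^{m-|\alpha|}$ for all $\alpha$. We identify a radial function with its even profile on $\bbR$, and we let $\check\sigma$ be the inverse Fourier transform of $\sigma$ on $\bbR^n$.

Fix $r_0>0$ smaller than the injectivity radius. Fix an even $\chi\in C_c^\infty(-r_0,r_0)$ that equals $1$ near $0$. For $\sigma\in S^m$, define
\[
T_\sigma f(x):=\int_{\cT_x\cM}\check\sigma(w)\,\chi(\|w\|)\,f(\Exp_xw)\,J_x(w)\,dw,\qquad W_\sigma:=T_\sigma-\sigma(\sqrt\Delta).
\]
Here $J_x$ is the volume density in normal coordinates, and the integral is a distributional pairing. If $\sigma$ is integrable, then $T_\sigma$ has the continuous kernel $(\chi\check\sigma)(d(x,y))$. If $\sigma=1$, then $T_\sigma=\Id$ and $W_\sigma=0$.

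We use three standard facts about pseudodifferential operators of type $(1,0)$ on $\cM$. An amplitude $a(x,y,\xi)$ of order $m$ defines an operator of order $m$ with principal symbol $a(x,x,\xi)$. An operator of order $m$ maps the Sobolev space $H^s$ boundedly to $H^{s-m}$ for all $s$ \cite[Chapter II]{Taylor81}. Finally, for $\sigma\in S^m$, the operator $\sigma(\sqrt\Delta)$ has order $m$ and principal symbol $\sigma(|\xi|_g)$; see \cite{Strichartz72} and \cite[Chapter XII]{Taylor81}.

\begin{lemma}[Radial-to-Spectral Comparison]\label{lem:comparison}
If $a+b=1-m$, then $\sigma\mapsto\Lambda^aW_\sigma\Lambda^b$ is a continuous linear map from $S^m$ to the bounded operators on $L^2(\cM)$.
\end{lemma}

\begin{proof}
The kernel of $T_\sigma$ is smooth off the diagonal. Near the diagonal we use Kuranishi's change of variables. In a chart and an orthonormal frame, write $\Exp_x^{-1}y=B(x,y)(y-x)$, where $B$ is smooth and $B(x,x)^\top B(x,x)=g(x)$. Substituting $\xi=-B^\top\eta$ in the Fourier integral for $\check\sigma$ shows that $T_\sigma$ has the amplitude
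\[
\chi(d(x,y))\;\sigma\big(B(x,y)^{-\top}\xi\big)\;|\det B(x,y)|^{-1}\sqrt{\det g(y)} .
\]
On the diagonal this equals $\sigma(|\xi|_g)$. Hence $W_\sigma$ has order $m-1$, and $\Lambda^aW_\sigma\Lambda^b$ is bounded on $L^2$.

Convergence in $S^m$ implies both pointwise convergence and convergence of tempered distributions. So each matrix entry of $W_\sigma$ in an eigenbasis of $\Delta$ is continuous in $\sigma$. The closed graph theorem completes the proof.
\end{proof}

We call $\sigma$ a \emph{product symbol} if it is a finite, possibly empty, product of factors $\langle\epsilon\xi\rangle^{-2\nu}$ with $\epsilon,\nu>0$. If the exponents $\nu$ sum to $s$, then $\sigma\in S^{-2s}$ and $\sigma$ is comparable to $\langle\xi\rangle^{-2s}$. By Lemma \ref{lem:comparison}, the \emph{relative error}
\[
E_\sigma:=\sigma(\sqrt\Delta)^{-1/2}\,W_\sigma\,\sigma(\sqrt\Delta)^{-1/2}
\]
is bounded on $L^2$, and so is $\Lambda^{1/2}E_\sigma\Lambda^{1/2}$. For smooth real $f$,
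\begin{equation}\label{eq:positivity}
\ip{T_\sigma f}{f}\geq\big(1-\|E_\sigma\|\big)\ip{\sigma(\sqrt\Delta)f}{f}.
\end{equation}
The next lemma is the key step of the construction.

\begin{lemma}[Stability under Fine Smoothing]\label{lem:stability}
Let $\sigma$ be a product symbol, let $\nu>0$, and put $\sigma_\epsilon(\xi)=\sigma(\xi)\langle\epsilon\xi\rangle^{-2\nu}$. Then $\|E_{\sigma_\epsilon}-E_\sigma\|\to0$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
Let $s$ be the sum of the exponents of $\sigma$, and let $0<\epsilon\leq1$. Since $\epsilon\langle\xi\rangle\leq\langle\epsilon\xi\rangle$, we have for $0\leq k\leq2\nu$ that
\[
\big|\partial^\alpha\big(\epsilon^k\langle\epsilon\xi\rangle^{-2\nu}\big)\big|\leq C_\alpha\,\epsilon^{k+|\alpha|}\langle\epsilon\xi\rangle^{-k-|\alpha|}\leq C_\alpha\langle\xi\rangle^{-k-|\alpha|}.
\]
Thus $\epsilon^k\sigma_\epsilon$ is bounded in $S^{-2s-k}$, uniformly in $\epsilon$. We can also write
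\[
\sigma_\epsilon(\sqrt\Delta)^{-1/2}=B_\epsilon\,\Lambda^s(1+\epsilon^\nu\Lambda^\nu),
\]
where the $B_\epsilon$ are uniformly bounded functions of $\Delta$. By linearity of $\sigma\mapsto W_\sigma$,
\[
\Lambda^{1/2}E_{\sigma_\epsilon}\Lambda^{1/2}=\sum_{a,b\in\{0,\nu\}}B_\epsilon\,\Lambda^{s+a+1/2}\;W_{\epsilon^{a+b}\sigma_\epsilon}\;\Lambda^{s+b+1/2}B_\epsilon .
\]
Lemma \ref{lem:comparison}, with $m=-2s-a-b$, bounds each of the four terms uniformly in $\epsilon$.

Next, $\langle\epsilon\xi\rangle^{-2\nu}-1=\cO(\epsilon)$ in $S^1$, so $\sigma_\epsilon\to\sigma$ in $S^{1-2s}$. The matrix entries of $E_{\sigma_\epsilon}$ in an eigenbasis of $\Delta$ therefore converge to those of $E_\sigma$. It follows that $\Lambda^{1/2}(E_{\sigma_\epsilon}-E_\sigma)\Lambda^{1/2}$ is uniformly bounded and tends to zero weakly. Multiplication on both sides by the compact operator $\Lambda^{-1/2}$ turns this into convergence in norm.
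\end{proof}

\subsection{A Smooth Positive Semidefinite Function of Distance}

To make the projection unique for long tangent vectors, we impose a shape condition on the kernel. Let $C_0^k(\bbR)$ be the Banach space of functions whose derivatives of order at most $k$ are continuous and vanish at infinity.

\begin{definition*}[Single-Peaked Profile]
An even function $\kappa\in C_0^3(\bbR)$ is single-peaked if, for all $(a,b)\neq(0,0)$ with $a\geq0$, the function $a\kappa-b\kappa'$ has a unique global maximizer on $\bbR$, at which its value is positive and its second derivative is negative.
\end{definition*}

\noindent This condition is open among even functions in $C_0^3(\bbR)$. Indeed, the functions with such a maximizer form an open subset of $C_0^2(\bbR)$, and $(a,b)$ may be restricted to a compact half-circle. The condition is also preserved by dilation and by multiplication by a positive constant.

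\begin{theorem}[Smooth Radial Kernel]\label{thm:kernel}
There is a single-peaked $\kappa\in C_c^\infty(-r_0,r_0)$ such that $K(x,y)=\kappa(d(x,y))$ is a $C^\infty$ positive semidefinite kernel on $\cM$.
\end{theorem}

\begin{proof}
We start from a Mat\'ern profile. Integrating $\langle\xi\rangle^{-(n+5)}$ over $n-1$ variables leaves a multiple of $(1+\xi_1^2)^{-3}$. Hence the inverse Fourier transform of $\langle\xi\rangle^{-(n+5)}$ has a profile that is a positive multiple of
\[
\mu(r)=e^{-|r|}\big(1+|r|+r^2/3\big)\in C_0^3(\bbR).
\]
We check that $\mu$ is single-peaked. For $r>0$ we have $-\mu'(r)=\frac13r(1+r)e^{-r}>0$ and
\[
(a\mu-b\mu')'(r)=-\mu'(r)\left[b\left(\frac1r+\frac1{1+r}-1\right)-a\right].
\]
If $b>0$, the bracket has negative derivative and decreases from $+\infty$ to a negative limit. So $a\mu-b\mu'$ has a unique nondegenerate maximum on $(0,\infty)$, with value greater than $a\mu(0)\geq0$. On $(-\infty,0]$ it is at most $a\mu(0)$. The case $b<0$ follows by reflection. If $b=0$, the maximizer is $0$, and $\mu''(0)=-1/3$.

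We now choose $\epsilon_1,\epsilon_2,\ldots>0$ in turn, and set
\[
\sigma_1(\xi)=\langle\epsilon_1\xi\rangle^{-(n+5)},\qquad\sigma_{j+1}(\xi)=\sigma_j(\xi)\langle\epsilon_{j+1}\xi\rangle^{-2},\qquad\kappa_j=\chi\check\sigma_j .
\]
As $\epsilon_1\to0$, Lemma \ref{lem:stability} with $\sigma=1$ gives $\|E_{\sigma_1}\|\to0$. Moreover, $\kappa_1(\epsilon_1r)$ is a positive multiple of $\chi(\epsilon_1r)\mu(r)$, which tends to $\mu$ in $C_0^3(\bbR)$. Fix $\epsilon_1$ so that $\|E_{\sigma_1}\|<1$ and $\kappa_1$ is single-peaked. Then fix $\delta>0$ so that every even function within $C^3$-distance $\delta$ of $\kappa_1$ is single-peaked.

Suppose $\sigma_j$ has been chosen with $\|E_{\sigma_j}\|<1$. For $\epsilon_{j+1}$ small enough,
\[
\|E_{\sigma_{j+1}}\|<1\qquad\text{and}\qquad\|\kappa_{j+1}-\kappa_j\|_{C^3}<2^{-j}\delta .
\]
The first inequality follows from Lemma \ref{lem:stability}. The second follows from dominated convergence, because $\langle\xi\rangle^3\sigma_1$ is integrable.

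The $\sigma_j$ decrease to a radial function $\sigma_\infty\geq0$. Since $\sigma_\infty\leq\sigma_j$ for every $j$, it decays faster than every power of $|\xi|$. Therefore $\kappa:=\chi\check\sigma_\infty$ is $C^\infty$ and even. Its support lies inside the injectivity radius, so $K$ is $C^\infty$. By dominated convergence, $\kappa_j\to\kappa$ in $C^3$, so $\kappa$ is single-peaked. By \eqref{eq:positivity}, each continuous kernel $\kappa_j(d(x,y))$ defines a nonnegative operator. Approximating point masses by smooth functions shows that it is positive semidefinite, and this property passes to the limit $K$.
\end{proof}

\subsection{The Exponential Map as a Projection}

We can now prove the first of our main results.

\begin{theorem}[Exact Projection Formula]\label{thm:exact}
There are a $C^\infty$ isometric embedding of $\cM$ into a sphere of a separable Hilbert space, a number $r_*>0$, and an odd smooth diffeomorphism $s:\bbR\to(-r_*,r_*)$ with $s'(0)=1$, such that the following hold.
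\begin{enumerate}
\item (Global Well-Definedness) For every $x\in\cM$ and every $v\in\cT_x\cM$, the point $x+v$ has a unique nearest point in $\cM$. For $v\neq0$, it is
\[
\cP(x+v)=\Exp_x\left(s(\|v\|)\,\frac{v}{\|v\|}\right).
\]
\item (Exactness) For $0<\|v\|<r_*$,
\[
\Exp_x(v)=\cP\left(x+\frac{s^{-1}(\|v\|)}{\|v\|}\,v\right).
\]
\end{enumerate}
The embedding is $q$-radial for every $q$.
\end{theorem}

\begin{proof}
Take $\kappa$ and $K$ from Theorem \ref{thm:kernel}. The unique maximizer of the even function $\kappa$ is $0$, so we may normalize $\kappa''(0)=-1$. Let $\cH$ be the reproducing kernel Hilbert space of $K$, and let $\Phi(x)=K(x,\cdot)$. Because $K$ is smooth, $\cH$ is separable and $\Phi$ is smooth \cite[Section 4.3]{SC08}. We have $\|\Phi(x)\|^2=\kappa(0)$ and
\[
\|\Phi(x)-\Phi(y)\|^2=2\kappa(0)-2\kappa(d(x,y))=d(x,y)^2+\cO\big(d(x,y)^4\big).
\]
The middle expression is positive for $x\neq y$. Thus $\Phi$ is an isometric embedding into a sphere, and it is $q$-radial for every $q$.

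For $t\in\bbR$, let $s(t)$ be the maximizer of $h_t:=\kappa-t\kappa'$. Uniqueness makes $s$ odd and continuous, nondegeneracy makes it smooth, and positivity of the maximum gives $|s|<r_0$. Let $t\neq0$. Then $s(t)\neq0$, because $h_t'(0)=t$. Also $\kappa'(s(t))\neq0$, because otherwise $-s(t)$ would be a second maximizer. Differentiating the identity $\kappa'(s)=t\kappa''(s)$ gives
\[
h_t''(s)\,s'=\kappa''(s).
\]
At $t=0$ this says $s'(0)=1$. For $t\neq0$, the right-hand side equals $\kappa'(s)/t\neq0$. So $s'>0$ everywhere, and $s$ is a diffeomorphism onto an interval $(-r_*,r_*)$, with inverse $\kappa'/\kappa''$.

Now let $v\in\cT_x\cM$ with $t=\|v\|>0$. Since $\|\Phi\|$ is constant, the points nearest to $x+v$ are the maximizers of
\[
F(y)=\ip{x+v}{\Phi(y)}=K(x,y)+\partial_vK(x,y).
\]
If $d(x,y)\geq r_0$, then $F(y)=0<h_t(s(t))$. Otherwise $y=\Exp_x(ru)$ with $\|u\|=1$ and $0\leq r<r_0$, and
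\[
F(y)=\kappa(r)-\kappa'(r)\ip{v}{u}\leq\kappa(r)+t|\kappa'(r)|=\max\{h_t(r),h_t(-r)\}\leq h_t(s(t)).
\]
Equality throughout forces $r=s(t)$. Since $\kappa'(s(t))\neq0$, it then forces $\ip{v}{u}=t$, that is, $u=v/t$. This choice attains the bound, which proves the first item. The second item is the first applied to the vector $s^{-1}(\|v\|)v/\|v\|$.
\end{proof}

In this embedding, a projected step along the Riemannian gradient is exactly a geodesic step with a different step size. Likewise, for short vectors, the pullback of an objective through the rescaled projection is its pullback through $\Exp$. The Taylor models of \cite{GL26} are then the intrinsic ones at every order.

\section{Constructions, Part II: Every Order in Finite Dimension}\label{sec:finite}

In this section, we construct $q$-radial embeddings in Euclidean space. Section \ref{sec:general} treats arbitrary metrics and bounds the dimension. Section \ref{sec:homogeneous} treats homogeneous spaces, where Theorem \ref{thm:exact} gives a short and equivariant construction.

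\subsection{Arbitrary Metrics}\label{sec:general}

We must solve the equations $\cD_j\Phi=c_jg^j$ for $1\leq j\leq q$, and we are free to choose $c_2,\dots,c_q$. We follow the plan of Nash \cite{Nash56}: build an approximate solution, and remove the error by perturbing a nondegenerate summand. The approximate solution uses Nash's twists \cite{Nash54}, at one frequency for each degree. The case $q=2$ amounts to prescribing the quartic form $\|\mathrm{II}(w,w)\|^2$ along with the metric, a problem studied by Gromov \cite[Section 3.1.5]{Gromov86}.

A map $F:\cM\to\bbR^N$ is \emph{$k$-free} if its partial derivatives of orders $1,\dots,k$ are linearly independent at every point. We use the following form of the Nash implicit function theorem \cite[Sections 2.3.1--2.3.2]{Gromov86}.
\begin{quote}
Let $\cD$ be a smooth nonlinear differential operator between sections of vector bundles over a closed manifold. Let $\mathcal A$ be the set of smooth sections whose jets of some fixed order lie in a given open set. Suppose that the linearization of $\cD$ at each $F\in\mathcal A$ has a right inverse that is a linear differential operator of fixed order, whose coefficients are smooth functions of that jet of $F$. Then $\cD|_{\mathcal A}$ is an open map for the $C^\infty$ topologies.
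\end{quote}

\begin{lemma}[Perturbation]\label{lem:perturbation}
The operator $\cD=(\cD_1,\dots,\cD_q)$ is an open map on the set of $2q$-free embeddings $\cM\to\bbR^N$.
\end{lemma}

\begin{proof}
Let $F$ be $2q$-free. The linearization of $\cD$ at $F$ sends $\zeta:\cM\to\bbR^N$ to the terms of degree at most $2q$ in the midpoint expansion of
\[
2\ip{\zeta(x)-\zeta(y)}{F(x)-F(y)}.
\]
Given forms $h_j$ of degree $2j$, define $H(x,y)=\sum_{j=1}^qh_j(z)[w]$ in midpoint coordinates. This function is symmetric and vanishes on the diagonal. By freeness, for each $x$ there is a vector $\zeta(x)$ such that
\[
\ip{\zeta(x)}{F(x)-F(y)}=\tfrac14H(x,y)+\cO\big(d(x,y)^{2q+1}\big)\qquad\text{as }y\to x.
\]
Take the solution of least norm. It depends smoothly on the $2q$-jet of $F$ at $x$, and linearly on the $2q$-jets of the $h_j$ at $x$. Adding the same identity with $x$ and $y$ exchanged shows that the linearization sends $\zeta$ to $(h_1,\dots,h_q)$. The quoted theorem applies, and embeddings form an open set of maps.
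\end{proof}

The twists require a decomposition of forms into powers of differentials. Its proof is a convexity and patching argument, which we give in Appendix \ref{app:decomposition}.

\begin{lemma}[Power Decomposition]\label{lem:decomposition}
Let $e$ be a form of degree $2j$. For every sufficiently large $c$, there are smooth real functions $a_\alpha,u_\alpha$ on $\cM$, indexed by $1\leq\alpha\leq2(n+1)m_{2j}$, such that
\[
c\,g^j+e=\sum_\alpha a_\alpha^2\,(du_\alpha)^{2j}.
\]
\end{lemma}

\begin{lemma}[Correction of One Degree]\label{lem:twist}
Let $e$ be a form of degree $2j$. There are a constant $c_j$ and smooth maps $\Psi_\lambda:\cM\to\bbR^{4(n+1)m_{2j}}$ such that, in the $C^\infty$ topology as $\lambda\to\infty$,
\[
\cD_i\Psi_\lambda\to0\quad\text{for }i<j,\qquad\qquad e+\cD_j\Psi_\lambda\to c_jg^j .
\]
\end{lemma}

\begin{proof}
Let $\beta_j=2(-1)^{j-1}/(2j)!$, the coefficient of $\theta^{2j}$ in $2-2\cos\theta$. By Lemma \ref{lem:decomposition}, we can write $cg^j-e/\beta_j=\sum_\alpha a_\alpha^2(du_\alpha)^{2j}$. Put $c_j=\beta_jc$ and
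\[
\Psi_\lambda=\lambda^{-j}\big(a_\alpha\cos\lambda u_\alpha,\;a_\alpha\sin\lambda u_\alpha\big)_\alpha .
\]
Then
\[
\|\Psi_\lambda(x)-\Psi_\lambda(y)\|^2=\lambda^{-2j}\sum_\alpha\Big[\big(a_\alpha(x)-a_\alpha(y)\big)^2+a_\alpha(x)a_\alpha(y)\big(2-2\cos\lambda(u_\alpha(x)-u_\alpha(y))\big)\Big].
\]
Each power of $\lambda$ inside the sum comes with a factor $u_\alpha(y)-u_\alpha(x)=du_\alpha(w)+\cO(\|w\|^3)$. So $\lambda^{2j}\cD_i\Psi_\lambda$ is a polynomial in $\lambda$ of degree at most $2i$, whose coefficients are fixed smooth forms. For $i=j$, the coefficient of $\lambda^{2j}$ is $\beta_j\sum_\alpha a_\alpha^2(du_\alpha)^{2j}=c_jg^j-e$. Both limits follow.
\end{proof}

The forms $\cD_i\Psi_\lambda$ with $i>j$ may be very large. This does no harm, because the constant $c_i$ is chosen afterward.

\begin{theorem}[Every Order in Finite Dimension]\label{thm:finite}
For every $q\geq1$, there is a $q$-radial $C^\infty$ isometric embedding of $\cM$ in $\bbR^N$ with
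\[
N\leq(4n+9)\binom{n+2q}{n}.
\]
Consequently, there is a polynomial $\tau$ of degree at most $q-1$ such that $\cP\big(x+\tau(\|v\|^2)v\big)$ is a retraction of order $2q$ near the zero-section.
\end{theorem}

\begin{proof}
Put $L=\binom{n+2q}{n}$. There are $L-1$ partial derivatives of orders $1,\dots,2q$. In $\bbR^{L-1+n}$, linear dependence of $L-1$ vectors is a condition of codimension $n+1$. By jet transversality, a generic map $F:\cM\to\bbR^{L-1+n}$ is $2q$-free. Since $L-1+n\geq2n+1$, a generic map is also an embedding. Fix such an $F$, and scale it so that $g-\cD_1F$ is positive definite. By Lemma \ref{lem:perturbation}, there are open neighborhoods $\cU_j$ of zero in the forms of degree $2j$ with the following property. Every element of $\cD F+\cU_1\times\dots\times\cU_q$ equals $\cD F'$ for some embedding $F':\cM\to\bbR^{L-1+n}$.

Nash's theorem \cite{Nash56} gives a smooth map $G:\cM\to\bbR^{n(3n+11)/2}$ with $\cD_1G=g-\cD_1F$. Set $\Phi_1=F\oplus G$ and $c_1=1$. We construct maps $\Phi_j$ and constants $c_j$ such that
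\begin{equation}\label{eq:induction}
c_ig^i-\cD_i\Phi_j\in\cU_i\qquad\text{for }1\leq i\leq j.
\end{equation}
This holds for $j=1$. Given $\Phi_{j-1}$, apply Lemma \ref{lem:twist} to $e=\cD_j\Phi_{j-1}$, and let $\Phi_j=\Phi_{j-1}\oplus\Psi_\lambda$. The operators $\cD_i$ are additive over direct sums and the sets $\cU_i$ are open, so \eqref{eq:induction} holds for large $\lambda$.

Finally, choose an embedding $F'$ with $\cD_iF'=\cD_iF+(c_ig^i-\cD_i\Phi_q)$ for all $i\leq q$. Replace the summand $F$ of $\Phi_q$ by $F'$. The resulting map $\Phi$ is an embedding, and $\cD_i\Phi=c_ig^i$ for $i\leq q$. Its target has dimension
\[
L-1+n+\frac{n(3n+11)}2+4(n+1)\sum_{j=2}^qm_{2j}\leq(4n+5)L+\frac{n(3n+13)}2\leq(4n+9)L,
\]
where the last step uses $L\geq(n+1)(n+2)/2$. Proposition \ref{prop:criterion} supplies $\tau$.
\end{proof}

\subsection{Homogeneous Spaces}\label{sec:homogeneous}

The Stiefel and Grassmannian manifolds considered in \cite{GL26} are homogeneous. For such manifolds, the equations need only be solved at one point.

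\begin{corollary}[Equivariant Embeddings]\label{cor:homogeneous}
Suppose that a compact Lie group acts transitively on $\cM$ by isometries. For every $q$, there is an equivariant isometric embedding of $\cM$ in a finite-dimensional orthogonal representation that admits a rescaled projection of order $2q$. For a Stiefel manifold with any metric invariant under left multiplication by orthogonal matrices, the components of the embedding are polynomials in the matrix entries.
\end{corollary}

\begin{proof}
The kernel $K$ is invariant, so the embedding $\Phi:\cM\to\cH$ of Theorem \ref{thm:exact} is equivariant for a continuous orthogonal representation. By the Peter--Weyl theorem, $\Phi=\bigoplus_i\Phi_i$, where each $\Phi_i$ is equivariant and has a finite-dimensional target. The partial sums converge to $\Phi$ in $C^1$, by compactness of $\cM$. So $\Phi_1\oplus\dots\oplus\Phi_k$ is an embedding for some $k$.

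Fix $x_0\in\cM$. The vectors $\omega_i=\cD\Phi_i(x_0)$ lie in a finite-dimensional space and sum to $\cD\Phi(x_0)$. Let $C$ be the convex cone generated by the $\omega_i$ with $i>k$, and let $\omega=\sum_{i>k}\omega_i\in\overline C$. A linear functional that is nonnegative on $C$ and vanishes at $\omega$ must vanish at every such $\omega_i$. Hence $\omega$ lies in the relative interior of $\overline C$, and so in $C$. Write $\omega=\sum_{i>k}b_i\omega_i$ with $b_i\geq0$ and finitely many nonzero terms. The embedding
\[
\Phi'=\Phi_1\oplus\dots\oplus\Phi_k\oplus\bigoplus_{b_i>0}\sqrt{b_i}\,\Phi_i
\]
satisfies $\cD\Phi'=\cD\Phi$ at $x_0$, and therefore everywhere by equivariance. It is thus isometric and $q$-radial, and Proposition \ref{prop:criterion} applies.

On a Stiefel manifold, the polynomials form a dense invariant subspace of $L^2$ that is preserved by the projection onto each isotypic component. These components are finite-dimensional, so they consist of polynomials. Each component function of $\Phi'$ lies in a finite sum of them.
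\end{proof}

\section{Optimality of the Ambient Dimension}\label{sec:lower}

In this section, we show that the growth $q^n$ in Theorem \ref{thm:finite} cannot be improved. Such a bound cannot hold for every metric, since the round sphere attains all orders in $\bbR^{n+1}$. It does hold for generic metrics, even though the rescaling $\tau$ may depend on the base point and the direction.

The proof has two steps. In low dimension, the derivatives of the embedding at a point satisfy a linear relation. By the chord criterion, this relation imposes equations on the Taylor coefficients of the metric. We first show that nearly all of these equations are independent. We then show that they outnumber the parameters in the relation.

Fix a chart centered at a point of $\cM$. Write the Taylor series of the metric as $g_0+g_1+\cdots$, where $g_i$ is a symmetric matrix of homogeneous polynomials of degree $i$. For a symmetric matrix field $h$, let
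\[
I(h)(x,y):=\int_0^1(y-x)^\top h\big((1-t)x+ty\big)(y-x)\,dt .
\]

\begin{lemma}[Taylor Terms of the Squared Distance]\label{lem:distance}
The Taylor coefficients of $d(x,y)^2$ at $(0,0)$ are rational functions of those of $g$, with powers of $\det g_0$ as denominators. For $i\geq1$, the term of total degree $i+2$ equals $I(g_i)$ plus a polynomial in $(x,y)$ that depends only on $g_0,\dots,g_{i-1}$.
\end{lemma}

\begin{proof}
For the first claim, solve the geodesic equation in power series, and invert the series of the exponential map.

For the second, let $g$ and $\tilde g$ have the same Taylor terms below degree $i$. Put $g^\delta(x)=g(\delta x)$, so that $d_g(\delta x,\delta y)^2=\delta^2d_{g^\delta}(x,y)^2$. We have $g^\delta-\tilde g^\delta=\delta^i(g_i-\tilde g_i)+\cO(\delta^{i+1})$. The squared distance is the least energy of a path from $x$ to $y$ on $[0,1]$. As $\delta\to0$, the minimizing paths for both metrics converge in $C^1$ to the straight segment. Evaluating each energy on the minimizer of the other gives
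\[
d_{g^\delta}(x,y)^2-d_{\tilde g^\delta}(x,y)^2=\delta^iI(g_i-\tilde g_i)(x,y)+o(\delta^i),
\]
which is the claim.
\end{proof}

The independence of the equations is a statement about polynomials alone. We prove it in Appendix \ref{app:rank}.

\begin{lemma}[Rank Bound]\label{lem:rank}
Let $P\neq0$ be a homogeneous polynomial of degree $\ell\geq2$ on $\bbR^n$, and let $k\geq2$. On symmetric matrices $h$ of homogeneous polynomials of degree $k+\ell-2$, the linear map $h\mapsto P(\partial_x)I(h)(0,\cdot)$ has rank at least $m_k-n$.
\end{lemma}

\begin{theorem}[Dimension Lower Bound]\label{thm:lower}
For every $q\geq3$, there is an open and dense set of metrics on $\cM$ with the following property. If an isometric embedding in $\bbR^N$ admits a rescaled projection of order $2q$, then
\[
N\geq\binom{n+q-1}{n}-1 .
\]
\end{theorem}

\begin{proof}
Suppose that $g$ has such an embedding $\Phi$ with $N<m_1+\dots+m_{q-1}$. The vectors $\partial^\alpha\Phi(0)$ with $1\leq|\alpha|\leq q-1$ are then linearly dependent. So $P(\partial)\Phi(0)=0$ for a nonzero polynomial $P$ of degree $\ell\leq q-1$ without constant term. Since $\Phi$ is an immersion, $\ell\geq2$. Expanding the square shows that $P(\partial_x)\|\Phi(x)-\Phi(y)\|^2$ at $x=0$ does not depend on $y$. By Proposition \ref{prop:criterion}, \eqref{eq:radial} holds for some $c=(c_2,\dots,c_q)$. Because $(q+2)+\ell\leq2q+1$, we conclude that
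\begin{equation}\label{eq:relations}
\text{the term of degree $k$ in $y$ of}\quad P(\partial_x)\Big[\sum_{j=1}^qc_jd^{2j}\Big](0,y)\quad\text{vanishes for }2\leq k\leq q+2 .
\end{equation}

Let $\mathcal J$ be the space of $(2q-1)$-jets of metrics at $0$. By Lemma \ref{lem:distance}, the triples consisting of a jet, a polynomial $P$ as above, and a vector $c$ that satisfy \eqref{eq:relations} form a semialgebraic set. We bound its dimension by first fixing $(P,c)$. The $k$-th equation in \eqref{eq:relations} involves only $g_0,\dots,g_{k+\ell-2}$. The last of these enters only through $P_\ell(\partial_x)I(g_{k+\ell-2})(0,y)$, where $P_\ell$ is the leading part of $P$. Indeed, the lower parts of $P$ and the powers $d^{2j}$ with $j\geq2$ involve only Taylor terms of $d^2$ of degree less than $k+\ell$.

By Lemma \ref{lem:rank}, once the earlier terms are given, the $k$-th equation confines $g_{k+\ell-2}$ to an affine subspace of codimension at least $m_k-n$, or to the empty set. So the jets that solve \eqref{eq:relations} for a fixed $(P,c)$ have codimension at least
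\[
\sum_{k=2}^{q+2}(m_k-n)=\sum_{k=1}^{q+2}m_k-n(q+2)
\]
in $\mathcal J$. The pairs $(P,c)$ depend on $\sum_{k=1}^{q-1}m_k+(q-1)$ parameters. Counting the monomials $x_1^{k-a}x_i^a$ shows that $m_k\geq(n-1)k+1$. The codimension therefore exceeds the number of parameters by at least
\[
m_q+m_{q+1}+m_{q+2}-n(q+2)-(q-1)\geq(2n-4)q+n+1>0 .
\]
Thus the jets that solve \eqref{eq:relations} for some $(P,c)$ form a semialgebraic subset of $\mathcal J$ of positive codimension. Its closure is nowhere dense. Taking the jet at $0$ is a continuous and open map on metrics, so the metrics whose jets avoid this closure form an open and dense set.
\end{proof}

By Baire's theorem, a generic metric satisfies this bound for all $q$ at once. For such a metric, Theorems \ref{thm:finite} and \ref{thm:lower} show that the least dimension that supports a rescaled projection of order $p$ is $\Theta(p^n)$, with constants depending only on $n$. In particular, the Hilbert space in Theorem \ref{thm:exact} must then be infinite-dimensional.

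\section{Conclusion and Future Directions}\label{sec:conclusion}

The intrinsic geometry of a closed manifold places no limit on the accuracy of a projected tangent step, once its length is adjusted. The limit comes from the embedding. For generic metrics, order $p$ takes $\Theta(p^n)$ ambient dimensions, and in infinite dimension the sphere's formula \eqref{eq:sphere} extends to every closed manifold. Several questions remain open.
\begin{itemize}
\item \textit{Small embeddings of matrix manifolds}: Corollary \ref{cor:homogeneous} does not bound the degree of the polynomial embedding of a Stiefel manifold. It would be useful to find the smallest embedding of order four, and to learn whether its projection can be computed cheaply.

\item \textit{The range of exactness}: Our radius $r_*$ is comparable to the first smoothing scale $\epsilon_1$, which we did not estimate. We do not know how large $r_*$ can be in terms of curvature and injectivity radius.

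\item \textit{Sharp constants}: As $p\to\infty$, our two bounds on the dimension differ by a factor of about $(4n+9)2^n$. The correct constant is unknown.
\end{itemize}

\appendix

\section{Appendix to Sections \ref{sec:finite} and \ref{sec:lower}}

\subsection{Proof of the Power Decomposition (Lemma \ref{lem:decomposition})}\label{app:decomposition}

Write $m=m_{2j}$, and fix $x_0\in\cM$. Let $C$ be the convex cone generated by the powers $\ell^{2j}$ of linear functionals $\ell$ on $\cT_{x_0}\cM$. These powers span the homogeneous polynomials of degree $2j$. The polynomial $g^j(x_0)$ is a positive multiple of the average of $\ell^{2j}$ over the unit sphere. So every nonzero functional that is nonnegative on $C$ is positive at $g^j(x_0)$, and $g^j(x_0)$ is an interior point of $C$. This is the classical argument behind Hilbert's identities in Waring's problem.

Choose a basis $\ell_1^{2j},\dots,\ell_m^{2j}$, and choose $\delta>0$ with $g^j(x_0)-\delta\sum_{\alpha\leq m}\ell_\alpha^{2j}\in C$. By Carath\'eodory's theorem, this difference equals $\sum_{\alpha=m+1}^{2m}\ell_\alpha^{2j}$ for some functionals $\ell_\alpha$, possibly zero. Pick $u_\alpha\in C^\infty(\cM)$ with $du_\alpha(x_0)=\ell_\alpha$. On a small neighborhood of $x_0$, the first $m$ powers $(du_\alpha)^{2j}$ remain a basis. There, for all large $c$,
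\[
g^j+\frac ec=\sum_{\alpha=1}^{2m}b_\alpha\,(du_\alpha)^{2j},
\]
where $b_\alpha=1$ for $\alpha>m$, and the other $b_\alpha$ are smooth functions close to $\delta$. In particular, all $b_\alpha$ are positive.

These neighborhoods cover $\cM$. The cover has a finite open refinement that splits into $n+1$ families, each consisting of pairwise disjoint sets. For example, take the open vertex stars in the barycentric subdivision of a fine triangulation, grouped by the dimension of the original simplex. Choose smooth functions $\psi_U$, compactly supported in the sets $U$ of the refinement, with $\sum_U\psi_U^2=1$. For all large $c$,
\[
cg^j+e=\sum_U\sum_{\alpha=1}^{2m}\Big(\psi_U\sqrt{c\,b_{U,\alpha}}\Big)^2(du_{U,\alpha})^{2j}.
\]
Within one family, the supports of the $\psi_U$ are disjoint compact sets. For each $\alpha$, we may therefore add the amplitudes, and replace the phases by a single smooth function that agrees with $u_{U,\alpha}$ near the support of each $\psi_U$. This leaves $2m(n+1)$ terms.\qed

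\subsection{Proof of the Rank Bound (Lemma \ref{lem:rank})}\label{app:rank}

The map takes values in the homogeneous polynomials of degree $k$ in $y$. Every linear functional on that space is $Q(\partial_y)$ for a unique homogeneous $Q$ of degree $k$. We show that the $Q$ that annihilate the range form a space of dimension at most $n$.

Let $Q$ annihilate the range. Take $h(x)=e^{\xi\cdot x}H$, where $\xi\in\bbR^n$ and $H$ is a constant symmetric matrix. Only the Taylor term of $h$ of degree $k+\ell-2$ contributes to $P(\partial_x)Q(\partial_y)I(h)(0,0)$, so this number is zero. For any polynomial $Z$,
\[
P(\partial_x)Q(\partial_y)\big[Z(x,y)e^{a\cdot x+b\cdot y}\big]_{x=y=0}=Z(\partial_a,\partial_b)\big[P(a)Q(b)\big].
\]
Apply this with $Z=(y-x)^\top H(y-x)$, $a=(1-t)\xi$, and $b=t\xi$, and integrate over $t\in[0,1]$. Since $H$ and $\xi$ are arbitrary, we obtain the polynomial identity
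\[
\gamma_0\,P\,\nabla^2Q-\gamma_1\big(\nabla P\,\nabla Q^\top+\nabla Q\,\nabla P^\top\big)+\gamma_2\,Q\,\nabla^2P=0,\qquad\gamma_i=\int_0^1(1-t)^{\ell-i}t^{k-2+i}\,dt>0 .
\]
Fix $\xi_0$ with $P(\xi_0)\neq0$. Near $\xi_0$, the identity expresses $\nabla^2Q$ linearly in terms of $Q$ and $\nabla Q$. Suppose that $\nabla Q(\xi_0)=0$. Then $Q(\xi_0)=0$ by Euler's identity, and repeated differentiation shows that every derivative of $Q$ vanishes at $\xi_0$. So $Q=0$. Hence $Q\mapsto\nabla Q(\xi_0)$ embeds the annihilator in $\bbR^n$.\qed

\end{document}
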